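\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\independent}{\perp\mkern-8mu\perp}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathcal P}
\newcommand{\finish}{\hfill$\square$\par\medskip}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}{\par\medskip\noindent{\it Proof.} }

\title{\bf Identifying the hazard ratio of a confounded binary treatment in the Cox model without an exclusion restriction or a selection model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable procedures for the Cox model assume that the instrument has no direct effect on survival. Those built on a frailty usually also specify its distribution and a model for treatment selection. We show that, for a binary treatment, all three assumptions can be dropped. The hazard is taken to be the product of an unknown baseline for each arm, an unknown risk score of the measured variables that is common to both arms, and a frailty with finite mean that is independent of those variables. Treatment may depend on the frailty and on the measured variables in any way. Suppose that the joint law of the risk score and the propensity score is not singular in the plane, and that the characteristic function of the log-frailty has no zeros. Then, under conditionally independent censoring, any initial period of follow-up identifies the model on that period, including the time-varying conditional hazard ratio and the direct effect of the instrument. We also study a minimum distance estimator. Under an additional relevance condition, smoothness, independent censoring and finite frailty moments of all orders, it can be tuned to estimate a constant hazard ratio at a rate arbitrarily close to $n^{-1/2}$. The exception is a degenerate case that includes the absence of confounding. There the exponent is $1/4$, and a Gaussian example shows that it cannot be improved locally uniformly. The identification result fails for continuous treatments.\\
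{\it Keywords:} Invalid instrument; Mixed proportional hazards; Nonparametric identification; Unmeasured confounding.
\end{abstract}

When a treatment is compared with its alternative in a registry, the proportional hazards model of \citet{cox} faces two problems caused by the same omitted variable. The variable confounds the comparison, and it acts as a frailty that changes the composition of the risk sets over time. \citet{mc} proposed to handle the first problem with an instrumental variable (IV) and the second with an individual frailty in the second stage of the two-stage residual inclusion (2SRI) algorithm. Their theorem concerns a continuous exposure with a linear first stage, Gaussian errors and a valid instrument. Binary treatments and other frailty distributions were examined by simulation.

Their application shows what is at stake. It compares two carotid procedures, and the instrument is the hospital's recent preference between them. The estimated hazard ratio moves from 0.693 to 0.887 when the instrument is used. This correction relies on the exclusion restriction: hospitals with different preferences must not differ in mortality for any other unmeasured reason. It also relies on a description of how surgeons choose between the procedures. Neither assumption is easy to defend, and we ask whether either is needed.

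Other IV methods for hazards replace parts of that model but keep the exclusion restriction. \citet{br} and \citet{av05} work with mixed proportional hazards, \citet{msv} with a structural Cox model, \citet{wang} with a no-interaction condition, and \citet{tbv} with the rank invariance model of \citet{ch}. \citet{mc2} extend the frailty approach to time-varying effects. When all regressors are exogenous, \citet{er} proved that a finite frailty mean identifies the model and \citet{hor} constructed nonparametric estimators. Even then, regular $\sqrt n$ estimation is impossible \citep{hahn, ish}. \citet{av03} need no exclusion restriction, but their treatment starts at a random time that follows its own mixed proportional hazards model. A treatment chosen at baseline has no such variation.

Outside survival analysis, exclusion has been replaced by heteroscedasticity \citep{lew, liu}, an approach that extends to additive hazards \citep{genius}. It has also been replaced by linear covariate effects combined with a nonlinear first stage \citep{ejl, gw, pan}, and by restrictions on distributional shifts \citep{tz}. These arguments use a known outcome scale or a control function structure. In the Cox model the scale on which effects are additive is the unknown log cumulative hazard, and we wish to leave both the covariate effects and the selection mechanism unspecified.

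Our starting point is that two covariate values with the same risk score and different treatment probabilities form a valid instrument. The difficulty is that the risk score cannot be estimated without knowing the treatment effect. We break this circle as follows. Two competing explanations of the data convert treated survival times into untreated ones in different ways, and the conversions differ by a time change $B$. Any function that is invariant under $B$ takes the same value under both explanations, whether or not the subject was treated. Its conditional mean is therefore free of selection bias, and it is an analytic function of either risk score. This ties the two scores together, so the explanations share an instrument and must agree. Orbits of monotone maps were used for identification with valid instruments by \citet{df} and \citet{tor}. Here their invariants serve to locate the instrument.

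In this paper we (i) prove identification with arbitrary selection, unspecified frailty distribution and no excluded variable, under conditions $C_1$ and $C_2$ below; (ii) obtain convergence rates under a further condition $C_3$; and (iii) show by example what fails when the conditions are removed. Section \ref{s:model} gives the model, and Section \ref{s:method} the estimator and the main results. Section \ref{s:scen} examines specific scenarios, Section \ref{s:vqi} returns to the carotid study, and Section \ref{s:disc} discusses limitations.

\section{Notation and models}\label{s:model}

Let $X\in\{0,1\}$ be the treatment, $Y^0$ and $Y^1$ the potential survival times, and $Y=Y^X$. The vector $Q=(W,Z)$, with values in $\mathcal Q$, collects the candidate instruments $W$ and the measured predictors $Z$. The two play the same role. We observe $n$ independent copies of $(T,\delta,X,Q)$, where $T=\min\{Y,C\}$ and $\delta=I(Y\le C)$. The censoring time satisfies $C\independent Y\mid(X,Q)$ and $\Prob\{C>\tau\mid X,Q\}>0$ for some $\tau>0$, which may be arbitrarily small.

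With $U$ a real unmeasured confounder, the survival model is
\begin{equation}\label{model}
\Prob\{Y^x>t\mid X,Q,U\}=\exp\{-\Lambda_x(t)\,e^{\gamma(Q)+U}\},\qquad 0\le t\le\tau,
\end{equation}
\begin{equation}\label{indep}
U\independent Q,\qquad \E[e^U]=1.
\end{equation}
Each $\Lambda_x$ is continuous and strictly increasing with $\Lambda_x(0)=0$. The {\it risk score} $\gamma$ is any measurable function, so $W$ may affect the hazard directly. A dependence of the location of the confounder on $Q$ is also absorbed by $\gamma$. The law $\mu$ of $U$ is unknown, and the second part of (\ref{indep}) only normalizes a finite mean. The selection rule
$$\pi(u,q)=\Prob\{X=1\mid U=u,\,Q=q\}$$
is unrestricted. We write $p(q)=\Prob\{X=1\mid Q=q\}$ for the propensity score, and call $m=(\Lambda_0,\Lambda_1,\gamma,\mu,\pi)$ a {\it structure}.

Put $c_q=e^{\gamma(q)}$, $\mu_{1q}(du)=\pi(u,q)\mu(du)$ and $\mu_{0q}=\mu-\mu_{1q}$, and define
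$$L_{xq}(s)=\int e^{-se^u}\mu_{xq}(du),\qquad L(s)=\int e^{-se^u}\mu(du).$$
Under the censoring assumptions, the law of the data determines, for almost every $q$,
\begin{equation}\label{obs}
S_x(t|q)=\Prob\{Y>t,\,X=x\mid Q=q\}=L_{xq}(c_q\Lambda_x(t)),\qquad t\le \tau .
\end{equation}
The only link between the transforms for different $q$ is that $L_{0q}+L_{1q}=L$. Two structures are {\it equivalent} if they give the same functions (\ref{obs}) for almost every $q$. Objects belonging to a second structure carry a tilde.

The targets are
$$\beta(t)=\log\frac{\Lambda_1(t)}{\Lambda_0(t)},\qquad R_x(t|q)=\Prob\{Y^x>t\mid Q=q\}=L(c_q\Lambda_x(t)).$$
In the usual Cox model $\beta(t)$ is the constant conditional log hazard ratio $\beta_X$. The $R_x$ are the survival curves that a randomized trial in the same population would produce.

We use the following conditions on the true structure. They are never imposed on its competitors.
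\begin{enumerate}
\item[$C_1$.] $\E[e^{i\omega U}]\ne0$ for every real $\omega$.
\item[$C_2$.] The law of $(\gamma(Q),p(Q))$ is not concentrated on a set of planar Lebesgue measure zero.
\item[$C_3$.] There are $q_1,q_2,q_3$ with equal risk scores and $p(q_1)<p(q_2)<p(q_3)$ such that the derivatives of $D_j=L_{1q_j}-L_{1q_2}$, $j=1,3$, have no common zero on $[0,\infty)$.
\end{enumerate}
Condition $C_1$ holds for log-normal and gamma frailties, for every infinitely divisible $U$, and when there is no frailty. Condition $C_2$ replaces instrument relevance. It holds if $Q$ has a positive density near a point around which $\gamma$ and $p$ are continuously differentiable and at which their gradients are linearly independent.

Condition $C_3$ is used only for rates. The requirement on the derivatives holds, for instance, if $\pi(\cdot,q_1)\le\pi(\cdot,q_3)$, because then $D_3'-D_1'<0$. We call the three points {\it collinear} if
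\begin{equation}\label{coll}
\pi(\cdot,q_2)=\lambda\,\pi(\cdot,q_1)+(1-\lambda)\,\pi(\cdot,q_3)\quad\text{$\mu$-a.e., for some }\lambda\in(0,1).
\end{equation}
We set $\nu=1/2$ in that case and $\nu=1$ otherwise. In the absence of confounding $\pi(u,q)=p(q)$, and (\ref{coll}) always holds.

\section{Proposed methodology}\label{s:method}

Fix an integer $k\ge2$ and a constant $K\ge1$. Let $\mathcal M$ be the class of structures with
$$\E[e^{kU}]\le K,\qquad \E|U|\le K,\qquad \sup_q|\gamma(q)|\le K,\qquad \max_x\Lambda_x(\tau)\le K.$$
Write $\|S-\tilde S\|$ for the supremum of $|S_x(t|q)-\tilde S_x(t|q)|$ over $x$, $t\le\tau$ and $q\in\mathcal Q$. The procedure has two stages.
\begin{enumerate}
\item[Step 1.] Compute a nonparametric estimate $\hat S$ of the functions (\ref{obs}). An explicit choice is given before the Corollary below.
\item[Step 2.] Choose a structure $\hat m\in\mathcal M$ whose functions (\ref{obs}) minimize the distance to $\hat S$, to within $1/n$. Let $\hat\beta$ and $\hat R_x$ be its targets.
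\end{enumerate}
No variable is declared to be an instrument, and no first-stage residual is formed.

\subsection{Identification}

\stmt{Theorem 1.} Assume (\ref{model}) and (\ref{indep}). Let $m$ satisfy $C_2$, and let $\tilde m$ be any equivalent structure.
\begin{enumerate}
\item[(a)] If $m$ also satisfies $C_1$, there is a constant $a_0$ such that
$$\tilde\Lambda_0=e^{a_0}\Lambda_0,\qquad\tilde\Lambda_1=e^{a_0}\Lambda_1,\qquad\tilde\mu=\mu,$$
and $\tilde\gamma(q)=\gamma(q)-a_0$, $\tilde\mu_{xq}=\mu_{xq}$ for almost every $q$. In particular $\beta$, $R_0$, $R_1$, the direct effect of $W$ and the selection rule are identified. So is the hazard ratio $\Lambda_1'(t)/\Lambda_0'(t)$ wherever it exists.
\item[(b)] Without $C_1$, suppose that both structures have constant log hazard ratios and that $d=\tilde\beta_X-\beta_X\neq0$. Then $U$ is uniformly distributed modulo $|d|$.
\end{enumerate}

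The proof rests on a lemma about time changes applied to only part of a population. Let $E$ be a unit exponential variable, independent of everything else, and let $\varphi$ be an increasing homeomorphism of $(0,\infty)$. For real $a$ and $b$, let $P_a$ be the law of $Ee^{-a-U}$ and $\tilde P_b$ the law of $\varphi^{-1}(Ee^{-b-\tilde U})$. For a bounded measurable $f$, possibly complex valued, put
$$M_f(a)=\int f\,dP_a,\qquad \tilde M_f(b)=\int f\,d\tilde P_b .$$
Powers of a map denote its iterates. Thus $B^X(A)$ equals $A$ if $X=0$ and $B(A)$ if $X=1$.

\stmt{Lemma.} Let $B$ be an increasing homeomorphism of $(0,\infty)$ with at most countably many fixed points. Suppose that $M_f$ is nonconstant for some bounded measurable $f$ with $f\circ B=f$. Then there is a Lebesgue null set $N\subset\mathbb R^2$ with the following property. If $(A,X)$ is any random pair with $X\in\{0,1\}$, $A\sim P_a$ and $B^X(A)\sim\tilde P_b$ for some $b$, then $(a,\Prob\{X=1\})\in N$.

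\pf We show that $(a,b)$ lies on an analytic curve and that it determines $\Prob\{X=1\}$. First,
$$M_f(a)=\int\!\!\int_0^\infty f(s)\,e^{a+u}\exp\{-se^{a+u}\}\,ds\,\mu(du).$$
For complex $a$ with $|\operatorname{Im}a|<\pi/2$, the inner integral is holomorphic and bounded by $\sup|f|/\cos(\operatorname{Im}a)$. Hence $M_f$ is real analytic. The same argument, applied to $f\circ\varphi^{-1}$, shows that $\tilde M_f$ is real analytic. Since $f(B^X(A))=f(A)$ for either value of $X$,
\begin{equation}\label{curve}
M_f(a)=\tilde M_f(b).
\end{equation}

Next, let $F_a$ and $\tilde F_b$ be the distribution functions of $P_a$ and $\tilde P_b$, and let $G(s)=\Prob\{A\le s,X=1\}$. Splitting the event $\{B^X(A)\le s\}$ according to $X$ gives
$$F_a(s)-\tilde F_b(s)=G(s)-G(B^{-1}(s)).$$
The open set $\{s:B(s)\neq s\}$ has countably many component intervals $J$. Fix a point $s_J$ in each. The sequence $B^j(s_J)$ is monotone and tends to the two endpoints of $J$ as $j\to\pm\infty$. Summing the last identity along this orbit therefore telescopes to $\pm\Prob\{A\in J,X=1\}$. The fixed points have probability zero under $P_a$, so
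\begin{equation}\label{tele}
\Prob\{X=1\}=\Pi(a,b):=\sum_J\ \limsup_{l\to\infty}\Big|\sum_{|j|\le l}(F_a-\tilde F_b)(B^j(s_J))\Big|.
\end{equation}
The function $\Pi$ is Borel and does not depend on the joint law of $(A,X)$.

Let $N$ be the set of points $(a,\Pi(a,b))$ for which (\ref{curve}) holds and $\Pi(a,b)\le1$. It is the image of a Borel set under a Borel map, and so it is Lebesgue measurable. If $\tilde M_f$ is nonconstant, then for each $a$ equation (\ref{curve}) has at most countably many solutions $b$, and every vertical section of $N$ is countable. If $\tilde M_f$ is constant, then (\ref{curve}) holds for at most countably many $a$, because $M_f$ is nonconstant. In both cases $N$ is null by Fubini's theorem.\finish

\noindent{\it Proof of Theorem 1.} Let $\mathcal Q_0$ be the set, of probability one, on which the two structures give the same functions (\ref{obs}). By $C_2$ it contains a point $q_0$ with $0<p(q_0)<1$. By moving a constant from the risk score to the baselines, we may assume that $\gamma(q_0)=\tilde\gamma(q_0)=0$.

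{\it Comparing the two time scales.} The functions $L_{xq_0}$ and $\tilde L_{xq_0}$ are decreasing bijections from $[0,\infty)$ onto the same interval $(0,S_x(0|q_0)]$. They are analytic on $(0,\infty)$, and their derivatives are finite and negative on $[0,\infty)$. Hence
$$\varphi_x=\tilde L_{xq_0}^{-1}\circ L_{xq_0}$$
is an increasing analytic diffeomorphism of $(0,\infty)$ with $\varphi_x(0)=0$ and $0<\varphi_x'(0)<\infty$. Equivalence at $q_0$ gives $\tilde\Lambda_x=\varphi_x\circ\Lambda_x$. Equivalence at any $q\in\mathcal Q_0$ then gives
\begin{equation}\label{cont}
L_{xq}(c_qs)=\tilde L_{xq}(\tilde c_q\varphi_x(s))
\end{equation}
for $s\le\Lambda_x(\tau)$, and by analyticity for all $s\ge0$.

Put $A=Ee^{-\gamma(Q)-U}$, so that $\Prob\{A>s,X=x\mid Q=q\}=L_{xq}(c_qs)$. By (\ref{cont}),
$$\Prob\{\varphi_X(A)>s\mid Q=q\}=\tilde L_{0q}(\tilde c_qs)+\tilde L_{1q}(\tilde c_qs)=\tilde L(\tilde c_qs).$$
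Take $\varphi=\varphi_0$ and $B=\varphi_0^{-1}\circ\varphi_1$. We have shown that, given $Q=q\in\mathcal Q_0$,
$$A\sim P_{\gamma(q)}\qquad\text{and}\qquad B^X(A)\sim\tilde P_{\tilde\gamma(q)}.$$
If $B$ is not the identity, analyticity makes its fixed points countable. The conclusion of the Lemma would contradict $C_2$. Therefore
\begin{equation}\label{alt}
\text{$B$ is the identity, or $M_f$ is constant for every bounded $B$-invariant $f$.}
\end{equation}

{\it Part (a).} Suppose that $B(s_0)\ne s_0$. Let $J_0$ be the open interval between $s_0$ and $\{s_0+B(s_0)\}/2$, and let $f$ be the indicator of $\bigcup_{j\in\mathbb Z}B^j(J_0)$. It is invariant, and it takes each of the values $0$ and $1$ on an interval. We have $M_f(a)=\E[f(e^{\eta-a})]$, where $\eta=\log E-U$ has a density with Fourier transform
$$\Gamma(1+i\omega)\,\E[e^{-i\omega U}].$$
By $C_1$ this has no zeros. Wiener's theorem states that the translates of an integrable function with nonvanishing Fourier transform span a dense subspace of $L^1(\mathbb R)$ \citep[Chapter 9]{rudin}. If $M_f$ were constant, $f$ would thus be constant almost everywhere, which is false. By (\ref{alt}), $B$ is the identity and $\varphi_0=\varphi_1=\varphi$.

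What remains is the argument of \citet{er}. Summing (\ref{cont}) over $x$ gives $L(c_qs)=\tilde L(\tilde c_q\varphi(s))$. Differentiation at zero gives $c_q=\tilde c_q\varphi'(0)$. Taking $q=q_0$ shows that $\varphi'(0)=1$ and $L=\tilde L\circ\varphi$. It follows that $\tilde c_q=c_q$ and $\varphi(c_qs)=c_q\varphi(s)$. By $C_2$ some $c_q$ differs from one, so $\varphi(cs)=c\varphi(s)$ for some $c<1$. Then
$$\varphi(s)=\lim_{j\to\infty}c^{-j}\varphi(c^js)=s .$$
Hence $\tilde\Lambda_x=\Lambda_x$. Finally, (\ref{cont}) and the uniqueness of Laplace transforms give $\tilde\mu_{xq}=\mu_{xq}$.

{\it Part (b).} Letting $t\downarrow0$ in $\tilde\Lambda_x(t)=\varphi_x(\Lambda_x(t))$ gives $B'(0)=e^d\ne1$. So $\{s:B(s)\neq s\}$ has a component $J$ with left endpoint zero. Let $\omega$ be a nonzero integer multiple of $2\pi/d$. For small $\theta>0$, set $f_\theta(s)=(s/\theta)^{i\omega}$ on the half-open interval between $\theta$ and $B(\theta)$. Extend $f_\theta$ to $J$ by invariance, and by zero outside $J$.

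For fixed $v>0$ we have $f_\theta(\theta v)=\{B^j(\theta v)/\theta\}^{i\omega}$, with an integer $j$ that stays bounded as $\theta\downarrow0$. Since $B^j(\theta v)/\theta=e^{jd}v\{1+o(1)\}$ and $e^{ijd\omega}=1$, we get $f_\theta(\theta v)\to v^{i\omega}$. By dominated convergence,
$$M_{f_\theta}(a-\log\theta)\longrightarrow e^{-i\omega a}\,\Gamma(1+i\omega)\,\E[e^{-i\omega U}].$$
By (\ref{alt}) the left side does not depend on $a$. Hence $\E[e^{-i\omega U}]=0$ for every such $\omega$, which means that $U$ is uniform modulo $|d|$.\finish

\stmt{Remark.} Part (b) identifies a constant hazard ratio whenever $C_2$ holds and $U$ has an atom, as in finite mixture models. Theorem 1 can also be applied within strata of further covariates, which may then modify the treatment effect and the law of $U$ freely. Its proof does not use measurability of $\tilde\gamma(q)$ or $\tilde\mu_{xq}$ in $q$, and the conclusion of (a) holds at every point of $\mathcal Q_0$. We need these last two facts below.

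\subsection{Asymptotic properties of $\hat\beta$}

We first bound the error in the targets by the error in the observable curves. Call a time $t>0$ {\it interior} if $\max_x\Lambda_x(t)<\min_x\Lambda_x(\tau)$. All small times are interior, so restricting to them costs nothing when the hazard ratio is constant.

\stmt{Theorem 2.} Let $m\in\mathcal M$ satisfy $C_1$ and $C_2$, and let $\tilde m\in\mathcal M$ satisfy $\|\tilde S-S\|\le\epsilon$.
\begin{enumerate}
\item[(a)] For each $t\in(0,\tau]$, $x$ and $q$, we have $\tilde\beta(t)\to\beta(t)$ and $\tilde R_x(t|q)\to R_x(t|q)$ as $\epsilon\to0$, uniformly over such $\tilde m$.
\item[(b)] Suppose that $C_3$ also holds and that $t$ is interior. There are $C$ and $\epsilon_0>0$, not depending on $\tilde m$, such that for $0<\epsilon\le\epsilon_0$,
$$\sup_{x,q}|\tilde R_x(t|q)-R_x(t|q)|\le C\epsilon^{\nu},\qquad |\tilde\beta(t)-\beta(t)|\le C\epsilon^{\nu(1-1/k)}\log(1/\epsilon).$$
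\end{enumerate}

\pf It is enough to prove the limits and the $O(\cdot)$ bounds along an arbitrary sequence of structures $\tilde m$ with $\epsilon\to0$. We suppress its index. By $C_2$ there are $q_0$ and $q_*$ with $0<p(q_0)<1$ and $\gamma(q_*)<\gamma(q_0)$. Normalize all risk scores to vanish at $q_0$. The risk scores and the baselines remain uniformly bounded.

{\it Convergence.} The laws $\tilde\mu$ are tight, $e^u$ is uniformly integrable under them, and $\tilde\mu_{xq}\le\tilde\mu$. Pass to a subsequence along which $\tilde\mu_{xq_0}\to\mu^*_{xq_0}$ weakly for $x=0,1$. The limits have masses $S_x(0|q_0)>0$, and their sum $\mu^*$ satisfies $\int e^u\mu^*(du)=1$. The Laplace transforms are 1-Lipschitz, so they converge locally uniformly. Since $L^*_{xq_0}$ is strictly decreasing, (\ref{obs}) at $q_0$ shows that
$$\tilde\Lambda_x\to\Lambda_x^*:=(L^*_{xq_0})^{-1}\circ S_x(\cdot|q_0)\quad\text{uniformly on }[0,\tau].$$

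For each $q$, let $(\gamma^*(q),\mu^*_{0q},\mu^*_{1q})$ be any limit point of $(\tilde\gamma(q),\tilde\mu_{0q},\tilde\mu_{1q})$ along this subsequence. Then $\mu_{0q}^*+\mu_{1q}^*=\mu^*$, and the starred objects reproduce (\ref{obs}) at every $q$. By Theorem 1(a) and the Remark, they coincide with the true ones. The subsequence and the limit points were arbitrary. Therefore, along the whole sequence,
\begin{equation}\label{conv}
\tilde\Lambda_x\to\Lambda_x\ \text{uniformly},\qquad\tilde\mu\to\mu\ \text{weakly},\qquad\tilde c_q\to c_q\ \text{for each }q.
\end{equation}
This proves (a). It also gives $\tilde L\to L$ and $\tilde L'\to L'$ locally uniformly on $[0,\infty)$, and $\tilde L''\to L''$ locally uniformly on $(0,\infty)$.

{\it Aligning the two arms.} Fix $\sigma$ with $\max_x\Lambda_x(t)<\sigma<\min_x\Lambda_x(\tau)$. Put $\varphi_x=\tilde\Lambda_x\circ\Lambda_x^{-1}$ and $\psi=\varphi_1^{-1}\circ\varphi_0$. By (\ref{conv}), $\psi$ is eventually defined on $[0,\sigma]$, and both $\varphi_0$ and $\psi$ tend uniformly to the identity there. Evaluate (\ref{obs}) for $x=0$ at time $\Lambda_0^{-1}(s)$ and for $x=1$ at time $\Lambda_1^{-1}(\psi(s))$, and add. Comparing the two structures gives
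\begin{equation}\label{star}
L(c_qs)+L_{1q}(c_q\psi(s))-L_{1q}(c_qs)=\tilde L(\tilde c_q\varphi_0(s))+O(\epsilon),
\end{equation}
uniformly in $q$ and $s\le\sigma$.

Let $c$ be the common value of $c_q$ at the points of $C_3$. Put $e_j=\tilde c_{q_j}-\tilde c_{q_2}$, which tends to zero. Subtract (\ref{star}) at $q_2$ from (\ref{star}) at $q_j$ and apply the mean value theorem to both sides. Uniformly in $s\le\sigma$,
\begin{equation}\label{lin}
\{cD_j'(cs)+o(1)\}\{\psi(s)-s\}=\{sL'(cs)+o(1)\}\,e_j+O(\epsilon),\qquad j=1,3.
\end{equation}
We claim that $e_1$ and $e_3$ are $O(\epsilon^\nu)$.

Suppose first that the points are not collinear. Then $\pi(\cdot,q_1)-\pi(\cdot,q_2)$ and $\pi(\cdot,q_3)-\pi(\cdot,q_2)$ are linearly independent in $L^1(\mu)$. Indeed, integrating a nontrivial linear relation shows that its two coefficients have the same sign, which gives (\ref{coll}). By analyticity and the uniqueness of Laplace transforms, $D_1'$ and $D_3'$ are linearly independent on every interval. Choose $s_1,s_2\in(0,\sigma)$ such that the vectors $(D_1'(cs_l),D_3'(cs_l))$, $l=1,2$, are linearly independent.

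At these two points, (\ref{lin}) is a system of four linear equations in $\psi(s_1)-s_1$, $\psi(s_2)-s_2$, $e_1$ and $e_3$. In the limiting homogeneous system, $(e_1,e_3)$ is a multiple of each of the two vectors. It must then vanish, and so must the other two unknowns. The limiting matrix is therefore invertible, and $e_j=O(\epsilon)$.

Suppose instead that (\ref{coll}) holds. Combine (\ref{star}) at $q_1,q_3,q_2$ with weights $\lambda$, $1-\lambda$ and $-1$. The left sides cancel exactly. For fixed $s\in(0,\sigma)$, a second-order expansion of the right sides about $\tilde c_{q_2}\varphi_0(s)$ gives
\begin{multline*}
\{sL'(cs)+o(1)\}\{\lambda e_1+(1-\lambda)e_3\}\\
+\tfrac12\{s^2L''(cs)+o(1)\}\{\lambda e_1^2+(1-\lambda)e_3^2\}=O(\epsilon).
\end{multline*}
The functions $sL'(cs)$ and $s^2L''(cs)$ vanish at zero to orders exactly one and two, so they are linearly independent on $(0,\sigma)$. Evaluation at two suitable points gives $\lambda e_1^2+(1-\lambda)e_3^2=O(\epsilon)$. This proves the claim.

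Write $\zeta=\epsilon^\nu$. By $C_3$, $\max_j|D'_j(cs)|$ is bounded away from zero on $[0,\sigma]$. Hence (\ref{lin}), followed by (\ref{star}), gives
\begin{equation}\label{aligned}
\psi(s)-s=O(\zeta),\qquad \tilde L(\tilde c_q\varphi_0(s))-L(c_qs)=O(\zeta),
\end{equation}
uniformly in $q$ and $s\le\sigma$. Taking $s=\Lambda_0(t)$ proves the bound for $R_0$. For $R_1$, take the $s\in[0,\sigma]$ with $\psi(s)=\Lambda_1(t)$, which eventually exists. Then
\begin{equation}\label{armone}
\tilde\Lambda_1(t)=\varphi_0(s),\qquad s=\Lambda_1(t)+O(\zeta),
\end{equation}
and the bound follows from (\ref{aligned}).

{\it Recovering the hazard scale.} Let $g=\tilde L^{-1}\circ L$. Then $g(0)=0$, $g'(0)=1$, and $g$ tends uniformly to the identity on $[0,\sigma]$. Jensen's inequality for the probability measure $e^u\tilde\mu(du)$ gives $-\tilde L'(s)\ge e^{-Ks}$. The derivatives of $L$ and $\tilde L$ up to order $k$ are bounded by $K$. Consequently, those of $g$ are uniformly bounded on $[0,\sigma]$.

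Write $c_*=c_{q_*}<1$ and $\tilde c_*=\tilde c_{q_*}$. At $q_0$ and $q_*$, (\ref{aligned}) gives $\varphi_0(s)=g(s)+O(\zeta)$ and $\tilde c_*\varphi_0(s)=g(c_*s)+O(\zeta)$. Thus
$$\Delta(s):=g(c_*s)-\tilde c_*g(s)=O(\zeta).$$
The Landau--Kolmogorov inequality on $[0,\sigma]$ states that
$$\|\Delta'\|_\infty\le C\big(\|\Delta\|_\infty+\|\Delta\|_\infty^{1-1/k}\|\Delta^{(k)}\|_\infty^{1/k}\big).$$
It yields $c_*g'(c_*s)-\tilde c_*g'(s)=O(\zeta^{1-1/k})$. At $s=0$ this bounds $\tilde c_*-c_*$, and so $g'(c_*s)-g'(s)=O(\zeta^{1-1/k})$ uniformly. Iterating $l$ times and using the bound on $g''$,
$$|g'(s)-1|\le Cl\zeta^{1-1/k}+Cc_*^{\,l}.$$
Choose the smallest $l$ with $c_*^{\,l}\le\zeta$ and integrate. We obtain $\varphi_0(s)-s=O(\zeta^{1-1/k}\log(1/\zeta))$ uniformly on $[0,\sigma]$. This bounds $\tilde\Lambda_0(t)-\Lambda_0(t)$ and, by (\ref{armone}), $\tilde\Lambda_1(t)-\Lambda_1(t)$. Since $\Lambda_x(t)>0$, the bound for $\beta(t)$ follows.\finish

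Step 2 guarantees that the curves of $\hat m$ are within $2\|\hat S-S\|+1/n$ of $S$. Theorem 2 therefore applies to any uniformly consistent first stage. For an explicit one, suppose that $\mathcal Q=[0,1]^\ell$ and $C\independent(Y,X,Q)$, and fix an integer $r\ge1$. Divide $\mathcal Q$ into equal cubes of side $h\asymp(\log n/n)^{1/(2r+\ell)}$. Within each cube, regress $I(T>t,X=x)$ on the polynomials in $Q$ of degree less than $r$ by least squares. Let $\hat S_x(t|q)$ be the fitted value divided by the Kaplan--Meier estimate of $\Prob\{C>t\}$.

\stmt{Corollary.} In this setting, let $m\in\mathcal M$ satisfy $C_1$ and $C_2$. Suppose that $Q$ has a density bounded away from zero and infinity, and that the partial derivatives of $S_x(t|q)$ in $q$ up to order $r$ are continuous and bounded uniformly in $t$. Then $\hat\beta(t)$ is consistent for each $t\in(0,\tau]$. If $C_3$ also holds and $t$ is interior, then, with $\epsilon_n=(\log n/n)^{r/(2r+\ell)}$,
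$$\sup_{x,q}|\hat R_x(t|q)-R_x(t|q)|=O_P(\epsilon_n^{\nu}),\qquad\hat\beta(t)-\beta(t)=O_P\big(\epsilon_n^{\nu(1-1/k)}\log n\big).$$
Probabilities are outer probabilities if the choice in Step 2 is not measurable.

\pf We need only show that $\|\hat S-S\|=O_P(\epsilon_n)$. Use monomials rescaled to each cube. Since $nh^\ell/\log n\to\infty$, Bernstein's inequality shows that, with probability tending to one, all cubes contain of order $nh^\ell$ observations and all normalized Gram matrices have uniformly bounded inverses. Each fitted coefficient is then a sum $\sum_iv_iI(T_i>t,X_i=x)$. The weights depend only on the $Q_i$ and satisfy $\sum|v_i|\le C$ and $\|v\|_2^2\le C/(nh^\ell)$. The fit reproduces polynomials, so its conditional bias is $O(h^r)$.

Condition on the $Q_i$, and let $\Xi$ be the supremum over $t$ of the absolute value of the centered sum. Symmetrization, ordering by $T_i$ and Doob's inequality give $\E[\Xi]\le4\|v\|_2$. The bounded differences inequality gives $\Prob\{\Xi>(4+y)\|v\|_2\}\le e^{-2y^2}$. A union bound over the $O(h^{-\ell})$ coefficients shows that the stochastic error is $O_P(\{\log n/(nh^\ell)\}^{1/2})$. Both errors are of order $\epsilon_n$.

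Finally, $\Prob\{T>t,X=x\mid Q=q\}=S_x(t|q)\Prob\{C>t\}$. The Kaplan--Meier estimator is uniformly $\sqrt n$-consistent on $[0,\tau]$ because $\Prob\{T>\tau\}>0$ \citep[Chapter 20]{vdv}.\finish

\stmt{Remark.} If the smoothness and moment assumptions hold for all $r$ and $k$, then for every $\kappa>0$ one can choose $r$, $k$ and $K$ so that $\hat\beta(t)-\beta(t)=O_P(n^{-\nu/2+\kappa})$. For $\nu=1$, dropping the exclusion restriction and the selection model thus costs less than any power of $n$. The constants depend on the true structure.

\section{Behavior in specific scenarios}\label{s:scen}

The scenarios below are treated analytically.

\subsection{Probit Selection with a Gaussian Confounder}

Consider the binary exposure design of \citet{mc}, with a direct effect $\beta_W$ of the instrument added:
$$X=I(\alpha_0+\alpha_WW+\alpha_ZZ+V\ge0),\qquad\gamma(W,Z)=\beta_WW+\beta_ZZ,\qquad\Lambda_1=e^{\beta_X}\Lambda_0.$$
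Here $(U,V)$ is a nondegenerate bivariate normal vector with correlation $\rho$, independent of $(W,Z)$, and censoring is independent. Keep the subjects whose $(W,Z)$ falls in a fixed square on which its density is continuous and positive. This preserves (\ref{model}) and (\ref{indep}). Assume that
$$\alpha_W\beta_Z\ne\alpha_Z\beta_W,$$
so that the risk score and the selection index are linearly independent. Then $C_1$ and $C_2$ hold, and the smoothness and moment assumptions hold to all orders.

The selection rule is $\pi(u,q)=\Phi(a(q)+bu)$, where $\Phi$ is the standard normal distribution function and $b=0$ exactly when $\rho=0$. Take three points on a level line of $\gamma$ at which $a$ has values $a_1<a_2<a_3$. Their selection rules are ordered, so $C_3$ holds. If $\rho\ne0$ they are not collinear, because the positive ratio
$$\frac{\Phi(a_3+y)-\Phi(a_2+y)}{\Phi(a_2+y)-\Phi(a_1+y)}$$
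tends to zero as $y\to\infty$ and so is not constant. Hence $\beta_X$ can be estimated at rate $n^{-1/2+\kappa}$ when $\rho\neq0$, and at rate $n^{-1/4+\kappa}$ when $\rho=0$. The estimator does not use normality, the probit link, linearity or the value of $\beta_W$.

\subsection{No Unmeasured Confounding}

The slower rate is not an artifact of the proof.

\stmt{Proposition.} Let $m$ be a structure in which $U$ is normal with variance $\sigma_U^2>0$ and $X\independent U\mid Q$. For every real $d$ there is a structure $m_d$ with the same frailty law and target $\beta(t)-d$, such that no estimator has error $o_P(n^{-1/4})$ under both $m$ and $m_{d_n}$, where $d_n=\sigma_Un^{-1/4}$.

\pf Under $m$, put $U'=U+d\{X-p(Q)\}$ and $\pi_d(u,q)=\Prob\{X=1\mid U'=u,Q=q\}$. Define $m_d=(\Lambda_0,e^{-d}\Lambda_1,\gamma+dp,\mu,\pi_d)$, with the same censoring mechanism and with follow-up ending at $\tau$. The law of the data given $(U',Q)$ under $m$ equals their law given $(U,Q)$ under $m_d$. The only difference is that $U'$ given $Q=q$ is a normal mixture instead of $\mu$.

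Let $\xi$ and $\xi'$ be independent copies of $X-p(q)$ given $Q=q$. The $\chi^2$ divergence of the mixture from $\mu$ is
$$\E[\exp\{d^2\xi\xi'/\sigma_U^2\}]-1\le d^4/\sigma_U^4\qquad(|d|\le\sigma_U),$$
since $\E[\xi\xi']=0$ and $e^y\le1+y+y^2$ for $|y|\le1$. For $d=d_n$, the divergence between the laws of the two samples is thus at most $e-1$. By the Cauchy--Schwarz inequality, every event $\mathcal A$ satisfies $\Prob_m(\mathcal A)^2\le e\,\Prob_{m_{d_n}}(\mathcal A)$. An estimator with error $o_P(n^{-1/4})$ under both structures would violate this for $\mathcal A=\{|\hat\beta(t)-\beta(t)|<d_n/2\}$.\finish

\subsection{Scenarios in Which Identification Fails}

In each example the log hazard ratio is lowered by $d$ while every individual hazard stays the same.

{\it Without $C_1$.} Let $U=U_0+dV$ and $X=I(V\le p(Q))$, where $V$ is uniform on $(0,1)$ and $U_0$, $V$ and $Q$ are independent. Given $Q$, the variable $V+X-p(Q)$ is again uniform on $(0,1)$. Therefore $\tilde U=U+d\{X-p(Q)\}$ is independent of $Q$ and has the law of $U$. Taking $\tilde\Lambda_1=e^{-d}\Lambda_1$ and $\tilde\gamma=\gamma+dp$ gives an equivalent structure, even when $C_2$ holds. The exception in Theorem 1(b) does occur.

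{\it Without $C_2$.} If $(X,U)\independent Q$, then $\tilde U=U+dX$, renormalized, gives an equivalent structure for every $d$.

{\it With a continuous treatment.} Let $X=\alpha^tQ+V$, where $(U,V)$ is normal and independent of $Q$, and let the log relative hazard be $\beta_XX+\gamma(Q)+U$. For every $d$, this equals
$$(\beta_X-d)X+\{\gamma(Q)+d\alpha^tQ\}+(U+dV).$$
In the linear setting for which the 2SRI-frailty procedure was derived, the exclusion restriction therefore cannot simply be removed.

\section{Implications for the Vascular Quality Initiative study}\label{s:vqi}

We have not reanalyzed the registry data of \citet{mc}, but Theorem 1 changes what such an analysis must assume. Hospital preference, hospital volume and patient age all vary almost continuously. Condition $C_2$ asks only that they move prognosis and treatment choice in different directions. Hospitals that favor endarterectomy may have better or worse outcomes under both procedures, and their patients may be sicker by a common factor. Surgeons may respond to unrecorded risk in any manner, including in opposite directions at different hospitals. Since $\gamma$ is identified, the law of the data determines whether preference satisfies the exclusion restriction.

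The theorem does not cover hospitals that are better specifically at the procedure they prefer. In that case the risk score would differ between the arms.

\section{Discussion}\label{s:disc}

For a binary treatment, a Cox model with a multiplicative unmeasured confounder contains more information than IV procedures extract from it. Under $C_1$ and $C_2$, the level sets of the risk score supply a valid instrument, and the data determine those level sets. The binary case, which is the awkward one for control functions, is the one in which this argument works: with two arms, competing explanations differ by a single time change, and a single time change has invariants.

The remaining assumptions carry the weight. The confounder must act multiplicatively and in the same way in both arms. Its distribution may depend on the identifying covariates only through its location, and those covariates may not modify the treatment effect. Condition $C_2$ excludes purely discrete covariates and a single continuous covariate with smooth effects. We have shown that it cannot be omitted, but not that it is necessary in every instance.

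The rates are pointwise, and the Proposition shows that precision deteriorates near models without confounding. A credible instrument remains valuable for that reason. Step 2 is an infinite-dimensional minimization that establishes what can be attained. A practical algorithm, a limiting distribution and confidence intervals that remain valid near the collinear case are left open.

\end{document}
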